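# THE THREE ASYMPTOTIC REGIMES OF THE MONTEIRO–WRIGHT AFFINE SCALING ALGORITHM FOR MONOTONE LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible-interior-point affine scaling algorithm of Monteiro and Wright takes its step lengths $\alpha_k$ from a formula with one parameter $\delta\in(0,1]$. We determine its asymptotic behavior on every monotone linear complementarity problem, for every such $\delta$ and every positive starting point. Barring finite termination, there are three regimes. If a strictly complementary solution exists, then $\alpha_k\to1$. If solutions exist but none is strictly complementary, then $\alpha_k\to4\delta/(1+5\delta)$, and the iterates converge to a maximally complementary solution with Q-factor exactly $(1+3\delta)/(1+5\delta)$. If there is no solution, then $k^2\alpha_k\to1/\delta$, and the differences of successive iterates converge to a certificate of infeasibility. We also prove that on a solvable monotone problem, affine scaling iterates converge under arbitrary step lengths in $(0,1)$ that preserve positivity. Finally, for each fixed $\delta$, the algorithm needs exponentially many iterations in the bit size on a family of $2\times2$ problems.

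**Key words.** infeasible-interior-point methods, affine scaling, monotone linear complementarity problems, degeneracy, infeasibility detection

## 1. Introduction.

Let $M\in\mathsf R^{n\times n}$ be positive semidefinite, not necessarily symmetric, and let $q\in\mathsf R^n$. The associated monotone linear complementarity problem (LCP) asks for $z=(x,y)$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0.\tag{1.1}$$

Write $\mathcal S$ for the set of solutions and $\mathcal S_c$ for the set of solutions with $x+y>0$. A solution is *maximally complementary* if its support contains the support of every other solution.

At a point $z>0$ with residual $r=y-Mx-q$, the primal-dual affine scaling direction $\Delta z=(\Delta x,\Delta y)$ is the unique solution of

$$M\Delta x-\Delta y=r,\qquad y_i\Delta x_i+x_i\Delta y_i=-x_iy_i\quad(i=1,\dots,n).\tag{1.2}$$

By an *affine scaling sequence* we mean an infinite sequence of positive vectors with $z^{k+1}=z^k+\alpha_k\Delta z^k$ and $\alpha_k\in(0,1)$. Put

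$$\mu_k=(x^k)^Ty^k,\qquad \phi_k=\frac{(\Delta x^k)^T\Delta y^k}{\mu_k},\qquad \chi_k=\max_i\Big(-\frac{\Delta x^k_i\Delta y^k_i}{x^k_iy^k_i}\Big)^+,$$

where $a^+=\max(a,0)$. Algorithm IAS of Monteiro and Wright [13] starts from any $z^0>0$, fixes $\delta\in(0,1]$, and uses

$$\alpha_k=\frac{\delta}{\delta+\chi_k+(1+\delta)\phi_k^+}.\tag{1.3}$$

If $\alpha_k=1$, then every product $\Delta x^k_i\Delta y^k_i$ vanishes and $z^{k+1}\in\mathcal S_c$. We exclude this finite termination throughout. The iterates then form an affine scaling sequence [13, Lemma 2.3].

The algorithm extends the feasible method of [12], and its direction is the one analyzed by Monteiro, Adler, and Resende [9]. It is shown in [13] that the gap and the residual tend to zero when $\mathcal S\ne\emptyset$. Superlinear convergence of the gap, and convergence of the iterates, are proved there when $\mathcal S_c\neq\emptyset$ and $\delta<1/7$. Without these two assumptions, the analysis does not show that the iterates are bounded.

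Formula (1.3) involves no line search and no neighborhood test, and it can be run on any monotone LCP, solvable or not. We ask what the numbers $\alpha_k$ reveal about the problem. The answer is that they classify it, through limits that are independent of $M$, $q$, $z^0$, and $n$. The following table summarizes Theorems 3.7 and 4.3, which hold for all $\delta\in(0,1]$.

| Problem | Step lengths | Iterates |
|---|---|---|
| $\mathcal S_c\neq\emptyset$ | $\alpha_k\to1$ | converge to a point of $\mathcal S_c$, and $\mu_{k+1}/\mu_k\to0$ |
| $\mathcal S\neq\emptyset$, $\mathcal S_c=\emptyset$ | $\alpha_k\to\dfrac{4\delta}{1+5\delta}$ | converge to a maximally complementary solution with Q-factor $\dfrac{1+3\delta}{1+5\delta}$ |
| $\mathcal S=\emptyset$ | $k^2\alpha_k\to\dfrac1\delta$ | diverge, and $x^{k+1}-x^k$ tends to a Farkas certificate |

Our main concern is with the last two rows; the first comes out of the same argument. Two of the results behind the table apply to other step rules as well. When $\mathcal S\neq\emptyset$, every affine scaling sequence has finite length (Theorem 2.5). Its limit is a maximally complementary solution (Theorem 3.6) if $\sum\alpha_k=\infty$ and the sequence is *damped*, meaning that

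$$\alpha_k\le\frac1{1+\chi_k+2\phi_k^+}\qquad\text{for all }k.\tag{1.4}$$

Rule (1.3) is damped for every $\delta\in(0,1]$.

The asymptotic regime can be slow to arrive. Theorem 5.1 shows that for each fixed $\delta$ the algorithm is not polynomial, even for $n=2$ and a perfectly centered starting point that dominates the solution.

We now describe the closest earlier work. Convergence of interior-point iterates was studied by Bonnans and Gonzaga [3] and Bonnans and Potra [4]. For degenerate problems, Monteiro and Wright [11] ruled out superlinear convergence for a class of Newton methods, and El-Bakry, Tapia, and Zhang [6] found the exact factor $1/4$ for the gap when the step lengths tend to one. The square-root behavior of the underlying continuous paths is described in [10, 16]. Potra [15] gave a first-order affine scaling method whose iterates converge with Q-order two under strict complementarity, and a higher-order method that is superlinear without it.

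The usual estimates for degenerate problems need the ratios $x_iy_i/x^Ty$ to stay bounded away from zero. In the second regime above, this property fails whenever the limit is nonzero. We use Hoffman's error bound [7] instead. One of our lemmas is a primal-dual counterpart of an inequality of Tseng and Luo [18] for primal affine scaling in linear programming.

For infeasible linear programs, the relevant paths were studied by Mizuno, Todd, and Ye [8], and Todd [17] explained how infeasible-interior-point methods implicitly search for certificates. Divergence at constant velocity is familiar for nonexpansive maps [14] and is used for infeasibility detection in splitting methods [2]. We know of no earlier result of that form for an interior-point method.

Some notation will be used throughout. For $j\in\{1,\dots,2n\}$, let $j'=j\pm n$ be the index of the complementary coordinate of $z$. We call $\{j,j'\}$ a *pair* and write $I'=\{j':j\in I\}$. Norms and distances are Euclidean. The letters $c$ and $C$ denote positive constants that may depend on the problem and the sequence, but not on $k$. The same convention applies to $O(\cdot)$, and $a\asymp b$ means $cb\le a\le Cb$. We often omit the index $k$ of the current iteration.

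## 2. Global Convergence.

The goal of this section is to prove that all affine scaling sequences converge when (1.1) is solvable. We begin with identities that hold whether or not it is solvable.

Let $t_j=-\Delta z_j/z_j$ and $w_j=z_jz_{j'}$. By (1.2),

$$t_j+t_{j'}=1,\qquad z_j^{k+1}=(1-\alpha t_j)z_j,\qquad w_j^{k+1}=(1-\alpha+\alpha^2t_jt_{j'})w_j.\tag{2.1}$$

The numbers $t_jt_{j'}=\frac14-(t_j-\frac12)^2$ lie in $[-\chi,\frac14]$, and $\phi$ is their average with weights $w_j$. Hence $\phi\le\frac14$ and $\mu_{k+1}=(1-\alpha+\alpha^2\phi)\mu$. We measure progress by three products:

$$\nu_k=\prod_{l<k}(1-\alpha_l),\qquad \sigma_k=\prod_{l<k}(1-\alpha_l+\alpha_l^2\phi_l^+),\qquad s_k=\prod_{l<k}\Big(1-\frac{\alpha_l}2\Big).$$

They satisfy

$$r^k=\nu_kr^0,\qquad \mu_k\le\mu_0\sigma_k,\qquad \nu_k\le\sigma_k\le s_k^2\le1.\tag{2.2}$$

All three tend to zero if $\sum\alpha_k=\infty$, and they have positive limits otherwise. Telescoping and direct multiplication give

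$$\sum_{l\ge k}\alpha_l\nu_l\le\nu_k,\qquad \sum_{l\ge k}\alpha_ls_l\le2s_k,\qquad \frac{s_k^2}{\nu_k}=\prod_{l<k}\Big(1+\frac{\alpha_l^2}{4(1-\alpha_l)}\Big).\tag{2.3}$$

The first lemma is a variant of the case $\delta=1$ of [13, Lemma 2.3].

LEMMA 2.1. *Every damped sequence satisfies $w_j^k\ge w_j^0\sigma_k^2$ for all $j$ and $k$, and $\sigma_{k+1}\le\frac32(1-\alpha_k)\sigma_k$.*

*Proof.* Condition (1.4) says that $\alpha(\chi+2\phi^+)\le1-\alpha$. Therefore

$$1-\alpha-\alpha^2\chi\ \ge\ (1-\alpha)^2+2\alpha^2\phi^+\ \ge\ (1-\alpha+\alpha^2\phi^+)^2,$$

where the last two expressions differ by $\alpha^3\phi^+(2-\alpha\phi^+)\ge0$. The first claim now follows from (2.1). The second follows from $\alpha^2\phi^+\le(1-\alpha)/2$. ∎

For $g,h\in\mathsf R^{2n}$, define

$$\langle g,h\rangle=\sum_{j=1}^{2n}g_jh_{j'},\qquad Q(g)=\tfrac12\langle g,g\rangle,$$

so that $Q(z)=x^Ty$. Let $\mathcal V=\{(u,Mu):u\in\mathsf R^n\}$. Two points with the same residual differ by an element of $\mathcal V$. The quadratic form $Q$ is positive semidefinite on $\mathcal V$, and its zero set there is the subspace

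$$\mathcal V_0=\{(u,Mu):(M+M^T)u=0\}.$$

Consequently, for $g,h\in\mathcal V$,

$$|\langle g,h\rangle|\le Q(g)+Q(h),\qquad \operatorname{dist}(g,\mathcal V_0)\le C\sqrt{Q(g)},\qquad \langle g,h\rangle=0\ \text{ if }h\in\mathcal V_0.\tag{2.4}$$

Hoffman's theorem [7] states that, for a fixed consistent system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of the constraint violation at that point. We mostly use it in the following form. Say that $h$ *conforms* to $g$ if each $h_j$ is a nonnegative multiple of $g_j$.

LEMMA 2.2. *For each subspace $\mathcal W\subseteq\mathsf R^{2n}$ there is a constant $C$ with the following property. For every vector $g$ and index set $I$, some $h\in\mathcal W$ conforms to $g$, vanishes on $I$, and satisfies*

$$\|h-g\|\le C\big(\operatorname{dist}(g,\mathcal W)+\|g_I\|\big).$$

*Proof.* The conditions on $h$ form a homogeneous linear system that depends only on $I$ and the signs of $g$. There are finitely many such systems, and each has the solution $0$. The vector $g$ can violate only the conditions $h\in\mathcal W$ and $h_I=0$. Apply Hoffman's theorem. ∎

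Tseng and Luo [18] bound the primal affine scaling direction by a constant times the decrease it produces in the objective. The next lemma plays the same role here.

LEMMA 2.3. *Let $z^*\in\mathcal S$ and $\mathcal W=\{h\in\mathcal V_0:\langle h,z^*\rangle=0\}$. At every $z>0$,*

$$\sum_j h_j\,\Delta z_j\,\frac{z_{j'}}{z_j}=0\qquad\text{for all }h\in\mathcal W.\tag{2.5}$$

*Moreover, with $C$ independent of $z$,*

$$\|\Delta z\|\le C\big(\operatorname{dist}(\Delta z,\mathcal V_0)+|\langle\Delta z,z^*\rangle|\big).\tag{2.6}$$

*Proof.* Since $z+\Delta z-z^*\in\mathcal V$, (2.4) gives $\langle h,z+\Delta z\rangle=0$ for $h\in\mathcal W$. This is (2.5), because $z_{j'}+\Delta z_{j'}=t_jz_{j'}=-\Delta z_jz_{j'}/z_j$.

If $h\in\mathcal W$ conforms to $\Delta z$, then every term of (2.5) is nonnegative, which forces $h=0$. Lemma 2.2 with $I=\emptyset$ therefore gives $\|\Delta z\|\le C\operatorname{dist}(\Delta z,\mathcal W)$. The seminorms $\operatorname{dist}(\cdot,\mathcal W)$ and $\operatorname{dist}(\cdot,\mathcal V_0)+|\langle\cdot,z^*\rangle|$ have the same kernel, so they are equivalent. ∎

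LEMMA 2.4. *Let $z^*\in\mathcal S$. Along any affine scaling sequence, put $\rho=z^0-z^*$ and $\pi=\nu\langle\rho,\Delta z\rangle$. Then*

$$\nu\|z\|\le C\sigma,\qquad \pi\ge-C\sigma,\qquad \|\Delta z\|\le C(\sqrt\sigma+\pi^+).$$

*Proof.* The vectors $a=z-z^*-\nu\rho$ and $b=\Delta z+\nu\rho$ lie in $\mathcal V$. We have $z^*+\nu\rho\ge\nu z^0$ and $Q(z^*+\nu\rho)=O(\nu)$. Expanding $Q(a)$, as in [13, Lemmas 2.5 and 2.6], gives

$$Q(a)+\nu\langle z,z^0\rangle\le\mu+C\nu\le C\sigma.$$

Thus $Q(a)$, $\nu\|z\|$, and $\nu\|a\|$ are all $O(\sigma)$. Next,

$$0\le Q(b)=\phi\mu+\pi+\nu^2Q(\rho)\le C\sigma+\pi,$$

which proves the second claim.

Since $\langle\Delta z,z\rangle=-\mu$ and $z^*=z-a-\nu\rho$, we obtain from (2.4) that

$$\langle\Delta z,z^*\rangle=-\mu-\langle b,a\rangle+\nu\langle\rho,a\rangle-\pi=O(\sigma+\pi^+).$$

Also $\operatorname{dist}(\Delta z,\mathcal V_0)\le C(\nu+\sqrt{Q(b)})$. Hence (2.6) yields

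$$\|\Delta z\|\le C\big(\sqrt\sigma+\pi^++\sqrt{\pi^+}\big).$$

Because $\pi^+\le\nu\|\rho\|\|\Delta z\|$, the term $C\sqrt{\pi^+}$ is at most $\frac12\|\Delta z\|+O(\nu)$. Absorbing it gives the third claim. ∎

THEOREM 2.5. *Suppose that $\mathcal S\ne\emptyset$.*

(a) *Every affine scaling sequence satisfies $\sum_k\|z^{k+1}-z^k\|<\infty$, and so has a limit $\bar z$.*

(b) *If $\sum\alpha_k=\infty$, then $\bar z\in\mathcal S$ and $\|\Delta z^k\|+\|z^k-\bar z\|=O(s_k)$.*

(c) *Algorithm IAS has $\sum\alpha_k=\infty$.*

*Proof.* Suppose first that $\sum\alpha_k=\infty$. Then $\nu\to0$, so $\pi^+=o(\|\Delta z\|)$. Lemma 2.4 gives $\|\Delta z\|=O(\sqrt\sigma)=O(s)$, and (2.3) gives $\sum_{l\ge k}\alpha_l\|\Delta z^l\|=O(s_k)$. The gap and the residual tend to zero by (2.2). This proves (b), and (a) in this case.

Now suppose that $\sum\alpha_k<\infty$, so that $\nu\ge c$. By Lemma 2.4, the iterates are bounded and $\pi/\nu\ge-C$. The partial sums

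$$\sum_{l<k}\alpha_l\pi_l/\nu_l=\langle\rho,z^k-z^0\rangle$$

are bounded, and the negative terms of this series are summable. Hence $\sum\alpha_k\pi_k^+<\infty$, and Lemma 2.4 gives (a).

Finally, if Algorithm IAS had $\sum\alpha_k<\infty$, then Lemma 2.1 would give $\bar z>0$. The direction is continuous at positive points, so $\chi_k$ would be bounded. Then (1.3) would give $\alpha_k\ge c$, a contradiction. ∎

## 3. Local Convergence.

We now identify the limit and the way it is approached. The main difficulty is to exclude a pair in which both coordinates tend to zero, but at different rates. We work under the following hypothesis until the end of the section.

ASSUMPTION 1. *$\mathcal S\neq\emptyset$, and $\{z^k\}$ is a damped affine scaling sequence with $\sum\alpha_k=\infty$.*

Let $\bar z$ be the limit, and define

$$P=\{j:\bar z_j>0\},\qquad T=\{j:\bar z_j=\bar z_{j'}=0\}.$$

The sets $P$, $P'$, and $T$ partition the indices. Put

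$$m_j=\min(z_j,z_{j'}),\qquad \omega=\nu+\sum_{j\in P'}z_j.$$

For $j\in P$ we have $t_j=O(\|\Delta z\|)=O(s)$ and $z_{j'}=O(\mu)$. Also $z_{j'}^{k+1}=(1-\alpha+\alpha t_j)z_{j'}$. Hence there is an index $k_0$ such that

$$\omega=O(\sigma),\qquad \omega_{k+1}\le(1-\tfrac78\alpha_k)\,\omega_k\quad\text{for }k\ge k_0.\tag{3.1}$$

LEMMA 3.1. *The vector $g=-\Delta z-\frac12(z-\bar z)$ satisfies $\operatorname{dist}(g,\mathcal V_0)=O(\omega)$. There is also a constant $C_1>0$ such that*

$$|t_j-\tfrac12|\,m_j\le C_1\omega\qquad(j\in T).\tag{3.2}$$

*Proof.* We have $\operatorname{dist}(g,\mathcal V)=O(\nu)$, and $g_j=(t_j-\frac12)z_j$ for $j\notin P$. In particular, $g_{P'}=O(\omega)$, and $g_jg_{j'}\le0$ for $j\in T$.

By Lemma 2.2, some $h\in\mathcal V$ conforms to $g$, vanishes on $P'$, and satisfies $h=g+O(\omega)$. Then $h_jh_{j'}\le0$ for every $j$, while $Q(h)\ge0$. So all these products vanish, and $h\in\mathcal V_0$. For $j\in T$, one of $h_j,h_{j'}$ is zero. Thus $\min(|g_j|,|g_{j'}|)=O(\omega)$, which is (3.2). ∎

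Once both coordinates of a pair in $T$ are large compared with $\omega$, inequality (3.2) keeps them so.

LEMMA 3.2. *The set $T$ is the disjoint union of sets $T_0=T_0'$ and $T_1=T_1'$ such that*

(a) *$m_j=O(\omega)$ for $j\in T_0$;*

(b) *$z_j/s$ has a finite positive limit, and $t_j-\frac12=O(\omega/s)$, for $j\in T_1$.*

*Proof.* Let $T_1$ consist of those $j\in T$ for which $m_j\ge8C_1\omega$ at some iteration $k\ge k_0$. Then (a) holds for $T_0=T\setminus T_1$.

Take $j\in T_1$ and put $\epsilon_k=\omega_k/m_j^k$. Whenever $k\ge k_0$ and $\epsilon_k\le1/(8C_1)$, (3.2) gives $t_j,t_{j'}\le\frac58$. By (3.1),

$$\epsilon_{k+1}\le\frac{1-7\alpha_k/8}{1-5\alpha_k/8}\,\epsilon_k\le\Big(1-\frac{\alpha_k}4\Big)\epsilon_k.$$

By induction this holds for all large $k$, so $\sum\alpha_k\epsilon_k<\infty$. Hence $\sum\alpha_k|t_j^k-\frac12|<\infty$ by (3.2). Each step multiplies $z_j/s$ by the positive number

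$$1-\frac{\alpha(t_j-\frac12)}{1-\alpha/2},$$

so $z_j/s$ has a finite positive limit. The same is true for $j'$. Thus $m_j\asymp s$, and (3.2) completes the proof of (b). ∎

We shall prove that $T_0$ is empty. At each iteration, select from every pair in $T_0$ one index $j$ with $z_j=m_j$, and call the set of selected indices $I$. This set may vary with $k$. Lemma 2.2, applied to $z-\bar z$, gives a vector $\tilde z$ with

$$\tilde z\in\mathcal V,\qquad \tilde z_{I\cup P'}=0,\qquad \tilde z=z-\bar z+O(\omega).\tag{3.3}$$

LEMMA 3.3. *If $T_1=\emptyset$, then $\|\Delta z\|+\|z-\bar z\|=O(\omega)$.*

*Proof.* In this case every pair meets $I\cup P'$, so $Q(\tilde z)=0$ and $\tilde z\in\mathcal V_0$. By Lemma 3.1, the vector $\Delta z=-g-\frac12(z-\bar z)$ is therefore within $O(\omega)$ of $\mathcal V_0$. Moreover,

$$\langle\Delta z,\bar z\rangle=-\sum_{j\in P}\bar z_jt_{j'}z_{j'}=O(\omega).$$

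Now (2.6) with $z^*=\bar z$ gives $\|\Delta z\|=O(\omega)$. The bound on $z-\bar z$ follows, since (3.1) implies $\sum_{l\ge k}\alpha_l\omega_l\le\frac87\omega_k$ for $k\ge k_0$. ∎

LEMMA 3.4. *If $T\ne\emptyset$, then $\sup_k\alpha_k<1$, and $z_j/\nu$ has a finite positive limit for each $j\in P'$. In particular, $\omega\asymp\nu$. If $T_1\neq\emptyset$, then also $\sigma\asymp s^2$.*

*Proof.* We first show that $\sigma_{k+1}\ge c\sigma_k$. If $T_1\ne\emptyset$, then $\mu\ge cs^2$ by Lemma 3.2(b). So $\sigma\asymp s^2$ by (2.2), and the claim follows from $s_{k+1}\ge s_k/2$.

If $T_1=\emptyset$, fix $j\in T$. Lemma 3.3 and (3.1) give $z_j,z_{j'}=O(\sigma)$, while Lemma 2.1 gives $z_jz_{j'}\ge c\sigma^2$. Thus $z_j\asymp z_{j'}\asymp\sigma$. One of $t_j,t_{j'}$ is at most $\frac12$, and the corresponding coordinate keeps at least half its value in the next step. The claim follows in this case too.

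Lemma 2.1 now gives $1-\alpha\ge c$. For $j\in P'$, each step multiplies $z_j/\nu$ by the positive number $1+\alpha t_{j'}/(1-\alpha)=1+O(\alpha s)$. Since $\sum\alpha_ks_k<\infty$, the ratio has a finite positive limit. ∎

The next lemma is the central step. The products $w_j$ on $T_0$ are $o(\nu)$, but we show that monotonicity almost prevents their sum from decreasing faster than $\nu$.

LEMMA 3.5. $T_0=\emptyset$.

*Proof.* Suppose not, so that Lemma 3.4 applies. Define

$$G=\sum_{j\in I}w_j,\qquad p=\sum_{j\in I}t_jt_{j'}w_j.$$

Both are sums over the pairs of $T_0$ and do not depend on the selection $I$. By (2.1),

$$\frac{G_{k+1}}{\nu_{k+1}}=\frac{G_k}{\nu_k}+\frac{\alpha_k^2p_k}{\nu_{k+1}}.$$

In each pair of $T_0$, the smaller coordinate is $O(\nu)$ and the larger tends to zero. Hence $G/\nu\to0$. Summing the recurrence and using $\nu_{l+1}\ge c\nu_l$, we get

$$\frac{G_k}{\nu_k}\le C\sum_{l\ge k}\alpha_l^2\,\frac{(-p_l)^+}{\nu_l}.\tag{3.4}$$

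On the other hand, $G\ge c\sigma^2$ by Lemma 2.1.

*Case 1: $T_1=\emptyset$.* Let $f=z+\Delta z-\bar z\in\mathcal V$. For $j\notin P$ we have $f_j=t_{j'}z_j$. For $j\in P$, Lemma 3.3 gives $f_j=O(\nu)$ and $t_j=O(\nu)$, so that $f_{j'}=O(\nu^2)$. Therefore

$$0\le Q(f)=p+O(\nu^3).$$

Now (3.4) and (2.3) give $G=O(\nu^3)$. This contradicts $G\ge c\sigma^2\ge c\nu^2$.

*Case 2: $T_1\ne\emptyset$.* Let $f=z+\Delta z-\bar z-\frac12\tilde z\in\mathcal V$. We use (3.3) to estimate the contribution of each pair to $Q(f)$.

- For $j\in P$, we have $f_j=O(s)$ and $f_{j'}=t_jz_{j'}=O(s\nu)$.
- For $j\in T_1$, Lemma 3.2(b) gives $f_j=(t_{j'}-\frac12)z_j+O(\nu)=O(\nu)$.
- For $j\in I$, we have $f_j=t_{j'}z_j$, which is $O(\nu)$ by (3.2) and Lemma 3.2(a). Also $f_{j'}=(t_j-\frac12)z_{j'}+O(\nu)$.

Since $\nu\le s^2$, it follows that

$$0\le Q(f)=\sum_{j\in I}t_{j'}(t_j-\tfrac12)w_j+O(\nu s^2).$$

The identity $t_jt_{j'}=2t_{j'}(t_j-\frac12)+t_{j'}^2$ then gives $p\ge-C\nu s^2$. We also have $G\ge cs^4$, because $\sigma\asymp s^2$. Inserting both bounds in (3.4) and using (2.3), we find

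$$\frac{s_k^4}{\nu_k}\le C\sum_{l\ge k}\alpha_l^2s_l^2\le Cs_k^2\sup_{l\ge k}\alpha_l.$$

Thus

$$1\le\prod_{l<k}\Big(1+\frac{\alpha_l^2}{4(1-\alpha_l)}\Big)=\frac{s_k^2}{\nu_k}\le C\sup_{l\ge k}\alpha_l.$$

The product is therefore bounded, so $\sum\alpha_l^2<\infty$. But then the right-hand side tends to zero, which is impossible. ∎

THEOREM 3.6. *Under Assumption 1, the limit $\bar z$ is maximally complementary, and $t_j$ tends to $0$, $1$, and $\frac12$ for $j$ in $P$, $P'$, and $T$, respectively. If $\mathcal S_c=\emptyset$, then $T\neq\emptyset$, and there is a vector $\hat z\in\mathcal V$ with $\hat z_T>0$ and $\hat z_{P'}=0$ such that*

$$z^k=\bar z+s_k\hat z+o(s_k).\tag{3.5}$$

*Proof.* By Lemma 3.5, $T=T_1$. The limits of $t_j$ follow from Lemma 3.2(b), the bound $\omega=O(s^2)$, and the bound $t_P=O(s)$.

We next prove (3.5) whenever $T\ne\emptyset$. The vectors $-2\Delta z/s$ are bounded. Every cluster point lies in $\mathcal V$, vanishes on $P'$, and equals $\lim z_T/s>0$ on $T$. Two cluster points therefore differ by some $h\in\mathcal V$ supported in $P$. Such an $h$ satisfies $Q(h)=0$ and $\langle h,\bar z\rangle=0$, so (2.5) applies to it. Divide (2.5) by $s\nu$, pass to the limit along the two subsequences, and subtract. The result is

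$$\sum_{j\in P}\frac{h_j^2}{\bar z_j}\,\lim_{k\to\infty}\frac{z^k_{j'}}{\nu_k}=0,$$

and Lemma 3.4 gives $h=0$. So $-2\Delta z/s$ converges to a vector $\hat z$ with the stated signs. Expansion (3.5) follows from

$$z^k-\bar z=\sum_{l\ge k}(s_l-s_{l+1})\Big(-\frac{2\Delta z^l}{s_l}\Big).$$

Finally, let $z^*\in\mathcal S$. Then $0\le Q(z^*-\bar z)=-\langle z^*,\bar z\rangle\le0$. Hence $z^*_{P'}=0$ and $z^*-\bar z\in\mathcal V_0$. If $T\neq\emptyset$, then (2.4) gives

$$0=\langle z^*-\bar z,\hat z\rangle=\sum_{j\in T}z_j^*\hat z_{j'},$$

so $z_T^*=0$. In all cases the support of $z^*$ lies in $P$. This proves maximality, and it shows that $T=\emptyset$ exactly when $\mathcal S_c\ne\emptyset$. ∎

We can now evaluate the step lengths (1.3).

THEOREM 3.7. *Let $\mathcal S\ne\emptyset$, $\delta\in(0,1]$, and $z^0>0$. The iterates of Algorithm IAS converge to a maximally complementary solution $\bar z$.*

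(a) *If $\mathcal S_c\ne\emptyset$, then $\bar z\in\mathcal S_c$, $\alpha_k\to1$, and $\mu_{k+1}/\mu_k\to0$.*

(b) *If $\mathcal S_c=\emptyset$, then $\alpha_k\to\bar\alpha=4\delta/(1+5\delta)$, and*

$$\frac{\|z^{k+1}-\bar z\|}{\|z^k-\bar z\|}\to\frac{1+3\delta}{1+5\delta},\qquad \frac{\mu_{k+1}}{\mu_k}\to\Big(\frac{1+3\delta}{1+5\delta}\Big)^2,\qquad \frac{\nu_{k+1}}{\nu_k}\to\frac{1+\delta}{1+5\delta}.$$

*Proof.* Assumption 1 holds by Theorem 2.5(c), so Theorem 3.6 applies. In case (a), every product $t_jt_{j'}$ tends to zero. Hence $\chi\to0$ and $\phi\to0$, and the claims follow.

In case (b), these products tend to $\frac14$ on $T$ and to $0$ elsewhere. Thus $\chi\to0$, and since $\phi\le\frac14$, we have $\liminf\alpha_k>0$. By (2.3), $\nu/s^2\to0$. Now $w_j\asymp s^2$ on $T$ and $w_j\asymp\nu$ elsewhere, so the weighted average $\phi$ tends to $\frac14$. Formula (1.3) gives $\alpha_k\to\bar\alpha$. By (3.5) and the recurrences for $\mu$ and $\nu$, the three ratios tend to $1-\bar\alpha/2$, $(1-\bar\alpha/2)^2$, and $1-\bar\alpha$. ∎

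In case (b), if $\bar z\ne0$, the proof also shows that

$$\min_ix_i^ky_i^k=\mu_k^{\beta+o(1)},\qquad \beta=\frac{\log(1-\bar\alpha)}{2\log(1-\bar\alpha/2)}>1.$$

The iterates thus leave every neighborhood of the form $x_iy_i\ge c\,x^Ty$. Since $\beta=1+\delta+O(\delta^2)$ as $\delta\downarrow0$, the exponent in the neighborhood $x_iy_i\ge\eta(x^Ty)^{1+\delta}$ of [13] is sharp to first order in $\delta$.

## 4. Problems without a Solution.

In this section $\mathcal S=\emptyset$, and $\{z^k\}$ is generated by Algorithm IAS. We find the sizes of the coordinates, then the direction, and then the step length.

A monotone LCP is solvable whenever the system $y=Mx+q$, $z\ge0$ is consistent [5, Theorem 3.1.2]. Consider the sets

$$\mathcal F(\nu)=\{z\ge0:y=Mx+q+\nu r^0\}.$$

The values $\nu$ with $\mathcal F(\nu)\ne\emptyset$ form a closed interval, since they are the projection of a polyhedron. This interval contains $1$ but not $0$. Let $\nu_*>0$ be its least element.

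If $\mathcal F(\nu)$ contains a positive point, then $\nu$ can be decreased by perturbing $y$. Hence $\nu_k>\nu_*$ for all $k$. For the same reason, and by convexity, the set

$$Z=\{j:z_j=0\text{ for all }z\in\mathcal F(\nu_*)\}$$

is nonempty. Let $R$ be the complement of $Z\cup Z'$, and put

$$\tau_k=\nu_k-\nu_*,\qquad \theta_k=\nu_k/\tau_k.$$

By Hoffman's theorem, there are points $\check z^k$ with

$$\check z^k\in\mathcal F(\nu_*),\qquad \|z^k-\check z^k\|=O(\tau_k).\tag{4.1}$$

LEMMA 4.1. *We have $\sum\alpha_k<\infty$, $\tau_k\to0$, $Z\cap Z'=\emptyset$, and $w_j\asymp1$ for all $j$. Moreover,*

$$z_j\asymp\tau\quad(j\in Z),\qquad z_j\asymp1/\tau\quad(j\in Z'),\qquad z_j\asymp1\quad(j\in R).$$

*Proof.* Since $\nu_k>\nu_*>0$, the step lengths are summable. Lemma 2.1 gives $w_j^0\nu_*^2\le w_j\le\mu_0$.

Choose $z^*\in\mathcal F(\nu_*)$ positive outside $Z$. The point $v=z^*+(\tau/\tau_0)(z^0-z^*)$ lies in $\mathcal F(\nu)$. Hence $Q(z-v)\ge0$, that is,

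$$\langle z,v\rangle\le\mu+Q(v)=O(1).$$

We have $v_j\ge c\tau$ on $Z$ and $v_j\ge c$ outside $Z$. Therefore $z_j=O(1/\tau)$ on $Z'$ and $z_j=O(1)$ outside $Z'$.

If $\tau$ did not tend to zero, the iterates would stay in a compact subset of the open orthant. Then $\alpha_k\ge c$, contrary to summability. So $\tau\to0$. By (4.1), $z_j=O(\tau)$ on $Z$. Combining these upper bounds with $w_j\asymp1$ gives $Z\cap Z'=\emptyset$ and the matching lower bounds. ∎

LEMMA 4.2. *We have $t_j=\theta+O(1)$ on $Z$, $t_j=-\theta+O(1)$ on $Z'$, and $t_j=O(1)$ on $R$.*

*Proof.* Since $\operatorname{dist}(z,\mathcal V)=O(1)$, Lemmas 2.2 and 4.1 give a vector $h\in\mathcal V$ supported in $Z'$ with $h=z+O(1)$. Put

$$f=\theta(z-\check z-h).$$

The residuals of $z$ and $\check z$ differ by $\tau r^0$, and $\theta\tau r^0=r$. Hence $\Delta z+f\in\mathcal V$. Using (4.1), Lemma 4.1, and $\theta\tau\le1$, we find

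$$\frac{f_j}{z_j}=\theta\quad(j\in Z),\qquad \frac{f_j}{z_j}=-\theta+O(1)\quad(j\in Z'),\qquad \frac{f_j}{z_j}=O(1)\quad(j\in R).$$

The numbers $\xi_j=t_j-f_j/z_j$ therefore satisfy $\xi_j+\xi_{j'}=O(1)$. They also satisfy $\sum_jw_j\xi_j\xi_{j'}=2Q(\Delta z+f)\ge0$. It follows that

$$\sum_jw_j\xi_j^2\le\tfrac12\sum_jw_j(\xi_j+\xi_{j'})^2=O(1).$$

Since $w_j\asymp1$, each $\xi_j$ is bounded. ∎

THEOREM 4.3. *Let $\mathcal S=\emptyset$, $\delta\in(0,1]$, and $z^0>0$. Then Algorithm IAS satisfies*

$$k^2\alpha_k\to\frac1\delta,\qquad k(\nu_k-\nu_*)\to\frac{\nu_*}\delta.$$

*The differences $z^{k+1}-z^k$ converge to a vector $d=(u,Mu)\ge0$ with support $Z'$, and*

$$u\ge0,\qquad M^Tu\le0,\qquad q^Tu=-\nu_*\,u^Tr^0<0.\tag{4.2}$$

*Proof.* We have $\theta\to\infty$. Lemmas 4.1 and 4.2 give $\chi=\theta^2+O(\theta)$ and $\phi\to-\infty$. By (1.3),

$$\alpha=\delta\theta^{-2}+O(\theta^{-3}).$$

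Since $\tau_{k+1}=\tau-\alpha\nu=(1-\alpha\theta)\tau$, we get

$$\theta_{k+1}-\theta_k=\frac{\alpha\theta(\theta-1)}{1-\alpha\theta}\to\delta.$$

Hence $\theta_k/k\to\delta$, which proves the first two limits.

For $j\in Z'$, each step multiplies $\tau z_j$ by the positive number

$$(1-\alpha\theta)\big(1+\alpha\theta+O(\alpha)\big)=1+O(\alpha).$$

The step lengths are summable, so $\tau z_j$ has a limit $c_j\in(0,\infty)$. Thus

$$z_j^{k+1}-z_j^k=\alpha\theta^2\cdot\frac{-t_j}{\theta}\cdot\frac{\tau z_j}{\nu}\to\frac{\delta c_j}{\nu_*}>0.$$

For $j\notin Z'$, we have $t_jz_j=O(1)$, so the difference tends to zero. This proves convergence to a vector $d\ge0$ with support $Z'$.

Since $\operatorname{dist}(\alpha\Delta z,\mathcal V)=O(\alpha)$, we have $d=(u,Mu)\in\mathcal V$. Since $Z\cap Z'=\emptyset$, we have $Q(d)=0$, and so $M^Tu=-Mu\le0$. Every $z\in\mathcal F(\nu)$ then satisfies

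$$\langle d,z\rangle=u^T(q+\nu r^0).$$

The left-hand side is zero on $\mathcal F(\nu_*)$ and positive at $z^0\in\mathcal F(1)$. This gives the last part of (4.2). ∎

The vector $u$ is a Farkas certificate: a point of $\mathcal F(0)$ would give $0\le u^Ty=(M^Tu)^Tx+q^Tu<0$. By (4.2), the same vector proves that $\mathcal F(\nu)=\emptyset$ for every $\nu<\nu_*$, and it determines $\nu_*$.

## 5. A Lower Bound on the Number of Iterations.

The rates of Theorem 3.7 do not depend on the data, but the time needed to reach them does. Suppose that $z^0\ge z^*$ for some $z^*\in\mathcal S$ and that the products $x_i^0y_i^0$ are all equal. Then [13, Theorem 2.11] guarantees $\mu_k\le\epsilon$ within

$$O\Big(\frac{n^2}\delta\Big(\frac{\mu_0}\epsilon\Big)^{4\delta}\log\frac{\mu_0}\epsilon\Big)\tag{5.1}$$

iterations. We show that a power of $\mu_0/\epsilon$ with exponent proportional to $\delta$ is unavoidable.

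For $0<\gamma\le1/16$, consider

$$M=\begin{bmatrix}1&0\\ \gamma&\gamma^2\end{bmatrix},\qquad q=\begin{bmatrix}0\\-\gamma^2\end{bmatrix},\qquad x^0=y^0=\begin{bmatrix}1\\1\end{bmatrix}.\tag{5.2}$$

The matrix $M$ is positive definite. The unique solution is $x^*=(0,1)^T$, $y^*=0$, so (5.1) applies. In this example, the loss of centrality described after Theorem 3.7 first drives $x_2$ close to zero. The algorithm must then restore $x_2$ by short steps. We have not optimized the constants.

THEOREM 5.1. *Let $\delta\in(0,1]$ and $0<\gamma\le1/16$. If Algorithm IAS, applied to (5.2), reaches $\mu_K\le\gamma^2/4$, then*

$$K\ge\frac1{32\delta}\Big(\log\frac1\gamma+2\gamma^{-\delta/200}-32\Big).$$

*Proof.* The first pair satisfies $x_1=y_1=s$ and $t_1=\frac12$ at every iteration. Write $a=x_2$, $b=y_2$, and $t=t_2$. Since $r^0=(0,1-\gamma)^T$,

$$b-\gamma^2a=\gamma s-\gamma^2+(1-\gamma)\nu=:E.$$

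The sequence $E_k$ is decreasing. System (1.2) gives $(1-t)b-\gamma^2ta=\gamma s/2+(1-\gamma)\nu$. Subtracting $E/2$ from both sides, we obtain

$$1-2t=\frac{\gamma^2+(1-\gamma)\nu}{b+\gamma^2a},\qquad b+\gamma^2a=\gamma s+\gamma^2(2a-1)+(1-\gamma)\nu.\tag{5.3}$$

Put $\kappa=\sqrt{ab}/s$. By (2.1),

$$\kappa_0=1,\qquad \kappa_{k+1}^2=\kappa_k^2\Big(1-\frac{\alpha^2(t-\frac12)^2}{(1-\alpha/2)^2}\Big)\le\kappa_k^2.\tag{5.4}$$

*Loss of centrality.* Let $K_1$ be the first index with $s<\gamma^{1/4}$, and consider the iterations $k<K_1$. At these iterations $s\ge2\gamma$, so (5.3) gives $0\le t<\frac12$. Hence $a\le1$ and $\chi=0$. Since $ab\le s^2$, we also have $\frac18\le\phi\le\frac14$. Formula (1.3) then gives

$$\tfrac23\delta\le\alpha\le\min(8\delta,\tfrac45).$$

The concave function $1-\alpha-(1-\alpha/2)^4$ is nonnegative at $0$ and at $\frac45$, and therefore between them. It follows that $\nu\ge s^4\ge\gamma^{3/4}s\ge2\gamma s$, so $(1-\gamma)\nu\ge\gamma s$. The denominator in (5.3) is thus at most twice the numerator, and $t\le\frac14$.

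Since $1-\alpha/2\ge e^{-\alpha}$ on $[0,1]$, we have $\sum_{k<K_1}\alpha_k\ge\frac14\log(1/\gamma)$. Together with (5.4), this yields

$$K_1\ge\frac{\log(1/\gamma)}{32\delta},\qquad \kappa_{K_1}\le\exp\Big(-\frac1{32}\sum_{k<K_1}\alpha_k^2\Big)\le\gamma^{\delta/200}=:\bar\kappa.\tag{5.5}$$

*Recovery.* If $\mu_K\le\gamma^2/4$, then $s_K\le\gamma/2$ and $\nu_K\le\gamma^2/4$. Hence $E_K\le-\gamma^2/4$, which forces $a_K>\frac14$. Since $E_0>0$, there is a first index $K_2\in[1,K]$ with $E<0$.

We have $s_{K_2}<\gamma$, so $s_{K_2-1}<2\gamma$ and $K_2-1\ge K_1$. At iteration $K_2-1$ we have $b\ge\gamma^2a$, and therefore

$$\gamma a\le\sqrt{ab}\le\bar\kappa s\le2\bar\kappa\gamma.$$

No step can double a coordinate, because the positive numbers $1-\alpha t_j$ and $1-\alpha t_{j'}$ sum to $2-\alpha$. Thus $a_{K_2}\le4\bar\kappa$.

For $k\ge K_2$ we have $b<\gamma^2a$, and (5.3) gives $1-2t\ge1/(2a)$. If $t<0$, then $1+|t|\ge1/(4a)$ and $\chi=|t|(1+|t|)$, so

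$$\alpha|t|\le\frac{\delta|t|}{\chi}\le4\delta a.$$

For either sign of $t$, we conclude that $a_{k+1}\le a_k(1+4\delta a_k)$. This implies $1/a_{k+1}\ge1/a_k-4\delta$. Summing from $K_2$ to $K-1$ gives

$$4>\frac1{4\bar\kappa}-4\delta(K-K_2).$$

So $K-K_2\ge(\bar\kappa^{-1}-16)/(16\delta)$. Adding the bound on $K_1$ from (5.5) completes the proof. ∎

COROLLARY 5.2. *Take $\gamma=2^{-L}$ in (5.2) and $\epsilon=2^{-2L-2}$, so that the data and the tolerance have bit size $O(L)$. As $L\to\infty$, the number of iterations that Algorithm IAS needs to reach $\mu_k\le\epsilon$ is $2^{\Omega(L)}$ for each fixed $\delta\in(0,1]$. It is $\Omega(L^2/\log L)$ even if $\delta\in(0,1]$ is chosen as a function of $L$.*

*Proof.* The first claim is immediate from Theorem 5.1. For the second, put $\ell=\log(1/\gamma)$. If $\delta\le400(\log\ell)/\ell$, the theorem gives $K\ge(\ell-32)/(32\delta)=\Omega(\ell^2/\log\ell)$. Otherwise $\gamma^{-\delta/200}\ge\ell^2$, and the theorem gives $K=\Omega(\ell^2)$. ∎

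The $O(n^2L^2)$ bound obtained in [13], with $\delta$ of order $1/L$, therefore has the best possible dependence on $L$ for this algorithm, up to a factor $\log L$. The corollary differs in kind from the lower bound of Allamigeon, Benchimol, Gaubert, and Joswig [1] for path-following methods, which is exponential in the dimension but not in the bit size.

The delay is not confined to degenerate problems. For fixed $\gamma$ and $\delta$, any finite number of iterates depend continuously on $q$. The bound of Theorem 5.1 therefore persists when $q_1=0$ is replaced by a sufficiently small positive number, which makes the solution strictly complementary. We make no claim about the bit size of that number.
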